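\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title{A Dichotomy for Learning Restricted Boltzmann Machines\\ and Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which kinds of interactions allow statistical query algorithms to learn the structure of a binary graphical model efficiently. Fix {\em any} set of weight vectors for the latent nodes of a Restricted Boltzmann Machine (RBM), or {\em any} set of interactions for a Markov random field, and allow arbitrary external fields. If all the interactions are ferromagnetic, bounded models on $n$ variables can be learned in nearly quadratic time. If even one is not, the statistical query complexity lies between $n^{\lfloor r/8\rfloor}$ and $n^{r}$, where $r$ is the largest order of an interaction. So among restrictions on the weights of a latent node, local consistency is the only one that permits polynomial-time statistical query learning at unbounded order. For RBMs specified by sign patterns we find the exact exponent and prove hardness from sparse parity with noise.

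Some of the hard classes provably contain no noisy parity. The lower bound rests instead on a structural property: every non-ferromagnetic class of order at least $8t+8$ contains a model whose variables form dependent blocks, any $t$ of which are exactly independent.
\end{abstract}

\section{Introduction}
The cost of recovering a graphical model from samples depends on how its variables interact. Bounded-degree Ising models on $n$ variables can be learned in time $\widetilde O(n^2)$ \cite{bresler}. For Markov random fields (MRFs) with interactions of order $r$, the known algorithms take time $n^{\Theta(r)}$ \cite{hkm,km}. This is believed to be necessary, since one such interaction can encode a sparse parity with noise \cite{bgs,km}.

High-order interactions appear as soon as some variables are latent. A Restricted Boltzmann Machine has observed variables $X\in\{\pm1\}^n$, latent variables $Y\in\{\pm1\}^m$, and law
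\[
\Pr[X=x,Y=y]\propto\exp(x^\top Jy+h^\top x+g^\top y).
\]
Summing out a latent node of degree $r$ leaves an interaction of order up to $r$. Bresler, Koehler and Moitra \cite{bkm} showed that general RBMs inherit the parity barrier, while ferromagnetic RBMs with nonnegative fields $h,g$ can be learned in time $\widetilde O(n^2)$ for every $r$. Goel \cite{goel} obtained the same running time for arbitrary fields and for all {\em locally consistent} RBMs, in which the weights at each latent node have a common sign.

Both papers ask where the boundary lies. Bresler, Koehler and Moitra ask whether some other constraint makes RBMs easy. Goel asks for the richest class of RBMs that can be learned efficiently, and for the exact class on which hardness holds. There are plausible candidates for a larger easy class. One could allow each latent node a single tiny negative weight. For MRFs one could require all interactions to be repulsive, which rules out parities just as attraction does. We show that every such candidate fails.

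\paragraph{Our Results.}
A {\em class} is given by a set of permitted building blocks: weight vectors for the latent nodes of an RBM, or interactions for an MRF. They may be placed on any variables, and the external fields are arbitrary. We make no assumption on the set. It may consist of a single weight vector. The class is {\em ferromagnetic} if all its interactions are supermodular, which for RBMs is the same as local consistency. Its {\em order} is the largest length of a weight vector or degree of an interaction. Our main work goes into the following structural property.

\begin{lemma}[Informal version of Lemma \ref{lem:main}]
Every non-ferromagnetic class of order at least $8t+8$ contains a model whose variables split into blocks that are $t$-wise independent but not independent.
\end{lemma}

Such a model can be hidden among independent copies of its own blocks. This leads to a classification of all classes.

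\begin{theorem}[Informal version of Theorem \ref{thm:dichotomy}]
Consider models of bounded degree and bounded interaction strengths from a class of order $r$. If the class is ferromagnetic, their structure can be learned in time $\widetilde O(n^2)$. Otherwise it can be learned in time $\widetilde O(n^r)$, and statistical query algorithms need cost $\Omega(n^{\lfloor r/8\rfloor})$.
\end{theorem}

Thus a class has a fixed polynomial statistical query complexity if and only if it is ferromagnetic or has bounded order. This answers the questions of \cite{bkm,goel} in the statistical query model, for all restrictions on the individual latent nodes. For many classes of RBMs we prove more.

\begin{theorem}[Informal version of Theorem \ref{thm:parity}]
Let a non-ferromagnetic class of RBMs of order $r\ge3$ be specified by sign patterns, or by the single weight vector $(1,\dots,1,-\epsilon)$ with $0<\epsilon<1$. Then its statistical query complexity is $\Theta(n^r)$, and learning it by any algorithm is as hard as learning $(r-1)$-sparse parities with noise.
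\end{theorem}

These results concern the exponent of $n$. As in \cite{bkm}, the degrees and widths of the hard models are constants that depend on the class and on $r$. Ours are large.

\paragraph{Our Techniques.}
One negative interaction lets us create pairs of variables that nearly always disagree. Each pair carries one bit. On these bits, copies of any interaction of degree $r$ add up to a parity of either sign. The trouble is that a pair is occasionally {\em defective}, meaning that its variables agree, and the defects interact through the low-order terms. However rare they are, their probability is a constant, so an algorithm can use their correlations to find the graph. These correlations must be cancelled exactly. Cancelling them directly may be impossible, since the class may contain low-order terms of only one sign.

We make the model keep a secret record of its own defects. The bits of the pairs are driven towards a codeword that encodes a list of at most $t$ defects together with a random mask. The mask hides the list from any $t$ bits, yet parities of $O(t)$ bits can read it. We reward the model for holding the correct list, and assign each list an energy that cancels the interaction among the listed defects. Brouwer's theorem makes the cancellation exact.

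\paragraph{Related Work.}
Bresler, Gamarnik and Shah \cite{bgs} proved a statistical query lower bound for unrestricted MRFs, and Klivans and Meka \cite{km} gave the reduction from noisy parity. The lower bounds for RBMs in \cite{bkm,gkk} also embed a parity, using weights chosen freely by the reduction. Hardness with general latent variables goes back to \cite{bmv}. Positive results of a different kind bound the number of latent nodes near each observed node \cite{bb}, bound the norms of the weights \cite{gkk}, or observe the dynamics \cite{gmm}. Goel \cite{goel20} extends the ferromagnetic case to Potts models. Our upper bounds are short adaptations of \cite{bresler,hkm,goel}, and the fact that dependence cannot cancel in ferromagnetic MRFs appears qualitatively in \cite{fallat}. Our contribution is the converse.

The form of the theorem follows Schaefer's dichotomy \cite{schaefer}. Its closest relative is due to Bulatov, Dyer, Goldberg, Jerrum and McQuillan \cite{bdgjm}, who show that with unary weights, one nontrivial function that is not log-supermodular expresses all functions. Their gadgets sum out auxiliary variables and take limits. We can do neither: the learner sees every variable to which we attach an interaction, and detects any constant error. Our code uses the local testability and decodability of sparse unbiased linear codes, due to Kaufman and Sudan \cite{ks}, and its energy function is that of a dense associative memory \cite{kh}. We prove the versions we need. Encoding a bit by two opposite variables is the standard dual-rail trick from monotone complexity.

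\section{Preliminaries}
A {\em model} is a distribution on $\{\pm1\}^n$ proportional to $e^{F}$. We identify the {\em potential} $F$ with its multilinear polynomial, write $\partial_u$ for the derivative in $x_u$, and write $x^T=\prod_{u\in T}x_u$ for a set or tuple $T$. The {\em Markov graph} has an edge $uv$ when $\partial_u\partial_vF\not\equiv0$. The neighborhood $\cN(u)$ is the Markov blanket of $u$. We call $F$ {\em ferromagnetic} if $\partial_u\partial_vF\ge0$ on $\{\pm1\}^n$ for all $u\ne v$.

With $\rho(a)=\log(e^a+e^{-a})$, the observed variables of an RBM have potential $h\cdot x+\sum_j\rho(J_j\cdot x+g_j)$, where $J_j$ is column $j$ of $J$. Since $\rho''>0$, the function $\partial_u\partial_v\rho(w\cdot x+g)$ has the sign of $w_uw_v$. A {\em copy} of a function is its application to a tuple of distinct variables.

\begin{definition}
A {\em class} $\cC$ is a set of models of one of two kinds.
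\begin{itemize}
\item Given a set $\Gamma$ of real functions of finitely many $\pm1$ variables, $\cC$ consists of the models whose potential is an affine function plus a nonnegative combination of copies of members of $\Gamma$. Its order is the supremum of the degrees in $\Gamma$. It is ferromagnetic if every member of $\Gamma$ is.
\item Given a set $\cW$ of real vectors with nonzero entries, $\cC$ consists of the observed marginals of the RBMs in which the nonzero weights at each latent node form, in some order, a member of $\cW$. The fields are arbitrary. Its order is the supremum of the lengths in $\cW$. It is ferromagnetic if no member of $\cW$ has entries of both signs.
\end{itemize}
We always assume that the order is at least $2$.
\end{definition}

The potentials of a class are closed under sums and under adding affine functions.

\begin{definition}
A model is {\em $(d,\alpha,\lambda)$-bounded} if its Markov graph has degree at most $d$, $\max_x|\partial_u\partial_vF|\ge\alpha$ for every edge $uv$, and $\max_x|\partial_uF|\le\lambda$ for every $u$.
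\end{definition}

The $(\alpha,\lambda)$-locally consistent RBMs of \cite{goel} are $(\lambda^2/\alpha^2,\alpha^2\sech^2\lambda,\lambda)$-bounded.

A {\em statistical query} (SQ) algorithm \cite{kearns,fgrvx} adaptively chooses functions $\psi:\{\pm1\}^n\to[-1,1]$ and receives $\E[\psi(X)]$ up to an adversarial error $\varepsilon\le1$, the tolerance. If it makes $q$ queries, its {\em cost} is $q/\varepsilon^2$. Up to a logarithm, this is the number of evaluations used to answer the queries by sampling.

\begin{definition}
The {\em exponent} $\mathsf e(\cC)$ is the infimum of the numbers $\ell$ such that, for every $(d,\alpha,\lambda)$, some SQ algorithm of cost $O(n^\ell)$ recovers the Markov graph of each $(d,\alpha,\lambda)$-bounded model in $\cC$ with probability at least $2/3$.
\end{definition}

We use two classical facts. The FKG inequality \cite{fkg} says that increasing functions have nonnegative covariance under a ferromagnetic potential, also after conditioning on the values of some variables. Brouwer's theorem implies that a continuous map $\Phi:[-\eta,\eta]^q\to\R^q$ with $\|\Phi(\theta)-\theta\|_\infty\le\eta$ has a zero, namely a fixed point of $\theta\mapsto\theta-\Phi(\theta)$. In particular, a continuous self-map of $\R^q$ at bounded distance from the identity is onto.

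\section{Limited Independence}
This section proves the structural result.

\begin{definition}
A model in $\cC$ is {\em $t$-hiding} if its variables can be partitioned into blocks such that any $t$ blocks are independent, the blocks are not all independent, and the marginal of each block belongs to $\cC$.
\end{definition}

\begin{lemma}\label{lem:main}
For $t\ge1$, every non-ferromagnetic class of order at least $8t+8$ contains a $t$-hiding model.
\end{lemma}

Put $k=8t+7$. If the class is given by $\Gamma$, choose $\varphi\in\Gamma$ of degree greater than $k$. If it is given by $\cW$, choose $w\in\cW$ of length greater than $k$ and let $\varphi(x)=e^{2w\cdot x}$, whose top coefficient is $\prod_i\sinh(2w_i)\ne0$. In this section $r>k$ is the degree of $\varphi$, and $r'\ge r$ is its number of arguments. Order the arguments so that the coefficient $\varphi_*$ of $x_1\cdots x_r$ is nonzero. A {\em $\varphi$-potential} is an affine function plus a nonnegative combination of copies of $\varphi$.

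Let $N$ be a sufficiently large power of two. Asymptotic notation refers to $N\to\infty$, with constants depending only on $\varphi$ and $t$.

\paragraph{Sites and Defects.}
There are $2N$ {\em sites}, of two kinds: $N$ {\em pairs} of variables $(x_i,x_i')$, and $N$ single variables $x_p$ called {\em anchors}. Set
\[
z_i=\frac{x_i-x_i'}2,\qquad s_i=\frac{x_i+x_i'}2,\qquad s_p=\frac{1+x_p}2.
\]
A site is a {\em defect} if its $s$-value is nonzero, and $|s|$ denotes the number of defects. A configuration is described by $(s,z)$, where $z_i=0$ at defective pairs and $z_i=\pm1$ at the others. Let $\Omega$ be the set of patterns $s$ with $|s|\le t$. The anchors supply factors $s_j-x_p$ that equal $1$ unless the pair $j$ or the anchor $p$ is a defect.

\paragraph{Products and Their Price.}
We first obtain monomials in $z$ of either sign, at the price of a term that depends only on $s$.

\begin{lemma}\label{lem:product}
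Let each of $u_1,u_1',\dots,u_{r'},u'_{r'}$ be an average of variables, where different indices $j$ use disjoint sets of variables. Then both of the functions
\[
\varphi\Big(\frac{u+u'}2\Big)\pm\varphi_*\prod_{j=1}^r\frac{u_j-u_j'}2
\]
are $\varphi$-potentials.
\end{lemma}
\begin{proof}
For $\xi\in\{\pm1\}^{r'}$, evaluate $\varphi$ at the point with coordinates $\frac{u_j+u_j'}2+\xi_j\frac{u_j-u_j'}2\in\{u_j,u_j'\}$. By multilinearity this is an average of copies of $\varphi$. Expand it as a polynomial in $\xi$ and average over the $\xi$ with a prescribed value of $\xi_1\cdots\xi_r$. Only the constant term and the term in $\xi_1\cdots\xi_r$ survive. Finally, $\partial_1\cdots\partial_r\varphi$ is the constant $\varphi_*$ because $\varphi$ has degree $r$.
\end{proof}

Let the index $i$ be either $0$ or a site. Draw a tuple of independent sites, each uniform among the sites of its kind, consisting of
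\begin{itemize}
\item a $k$-tuple $T$ of pairs;
\item if $i\ne0$, a partner $i'$ of the same kind as $i$;
\item couples $(j,p)$ of a pair and an anchor, $r-k$ of them if $i=0$ and $r-k-1$ otherwise;
\item $r'-r$ spare pairs.
\end{itemize}
Until the end of Lemma \ref{lem:ground}, $\E$ is the expectation over this tuple. Let $D$ indicate that its entries are distinct and differ from $i$. Define
\[
G_0=D\prod_{(j,p)}(s_j-x_p),\qquad G_i=D\,(s_i-s_{i'})\prod_{(j,p)}(s_j-x_p).
\]
When $D=1$, the function $z^TG_i$ is a product of $r$ factors on disjoint sites. Each factor is a positive multiple of a difference $u-u'$ of averages of variables, and $u+u'$ is affine in the $s$-values of its sites. Apply Lemma \ref{lem:product}, with $(u,u')=(x_j,x_j')$ for each spare pair $j$. We obtain a {\em price} $P_i$ such that
\begin{equation}\label{eq:price}
P_i+z^TG_i\quad\text{and}\quad P_i-z^TG_i\quad\text{are $\varphi$-potentials.}
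\end{equation}
Here $P_i$ is $D$ times a multilinear polynomial in the $s$-values of the entries and, if $i\neq0$, of $i$. The polynomial depends only on $\varphi$, $k$, and whether $i$ is $0$, a pair or an anchor.

\paragraph{A Code That Stores a List.}
A message is a vector $y=(y',y'')\in\F_2^M$. Its {\em list part} $y'$ has $t(\log_2N+3)$ bits and its {\em mask part} $y''$ has $t\log_2N+2$ bits, so $2^M=O(N^{2t})$. Write $\chi_v(y)=(-1)^{\langle v,y\rangle}$. Give each pair $i$ a vector $a_i\in\F_2^M$, and define the codeword $c(y)\in\{\pm1\}^N$ by $c(y)_i=\chi_{a_i}(y)$. With $\kappa=N^{-1/2}\log N$, we require:
\begin{enumerate}
\item[(C1)] $|\sum_ic(y)_i|\le\kappa N$ for all $y\ne0$;
\item[(C2)] the mask parts of any $t$ of the $a_i$ are linearly independent.
\end{enumerate}
For independent uniform $a_i$, (C1) fails with probability $o(1)$ by Hoeffding's inequality and a union bound, and (C2) fails with probability at most $N^t/(4N^t)$. Fix a choice satisfying both. Since $k=8t+7$,
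\begin{equation}\label{eq:small}
2^M\kappa^k=O(N^{-2t-3}),\qquad 2^M\kappa^{(k-1)/2}=o(1/N).
\end{equation}
The {\em mask} $y''$ acts on configurations by exchanging $x_i$ and $x_i'$ wherever $c(0,y'')_i=-1$. This fixes $s$ and multiplies $z$ coordinatewise by $c(0,y'')$. By (C2), a uniform mask flips any $t$ coordinates of $z$ independently and uniformly.

To read $\chi_v(y)$ from a codeword, we weight the tuples $T$ by
\[
\omega_v(T)=2^M\,\one\Big\{\sum_{i\in T}a_i=v\Big\}=\sum_y\chi_v(y)\,c(y)^T.
\]
Indeed $c(y)^T=\chi_v(y)$ whenever $\omega_v(T)\ne0$. From the point of view of a few sites, these weights are nearly uniform.

\begin{lemma}\label{lem:equi}
Let $V$ be a set of $O(1)$ sites. Let $R=O(1)$ be a function of the tuple that depends only on which entries coincide with each other and with which members of $V$. Then $\E[\omega_vR]=\E[R]+O(N^{-2t-3})$ for every $v$.
\end{lemma}
\begin{proof}
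The term $y=0$ of $\omega_v$ contributes $\E[R]$. By \eqref{eq:small} it suffices to show that $\E[c(y)^TR]=O(\kappa^k)$ for $y\ne0$. Now $R$ is a linear combination, with $O(1)$ bounded coefficients, of products of indicators of coincidences. Such a product either vanishes or splits the positions into groups forced to be equal, some of them to a member of $V$. The expectation of the product times $c(y)^T$ factors over these groups. In absolute value, a group of $b$ positions tied to $V$ contributes $N^{-b}\le\kappa^b$, and an untied group of $b\ge2$ positions contributes at most $N^{1-b}\le\kappa^b$. An untied single position contributes at most $\kappa$ if it is in $T$, by (C1), and $1$ otherwise. The product is at most $\kappa^k$.
\end{proof}

For $f=\sum_v\widehat f(v)\chi_v$, let $\|f\|=\sum_v|\widehat f(v)|$. For $B\ge\|f\|$, define
\[
U_i[f,B]=\sum_v\E\Big[\omega_v\big(\widehat f(v)\,z^TG_i+|\widehat f(v)|\,P_i\big)\Big]+(B-\|f\|)\,\E[P_i].
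\]
By \eqref{eq:price} this is a $\varphi$-potential, with coefficients continuous in $f$. It is invariant under masks if $f$ depends only on $y'$, since then $\chi_v(0,y'')=1$ whenever $\widehat f(v)\ne0$.

Let $s\in\Omega$. Say that $z$ {\em encodes} $y$ if it agrees with $c(y)$ on all non-defective pairs. In that case Lemma \ref{lem:equi}, with $V$ consisting of the defects and the site $i$ (if $i\ne0$), gives
\begin{equation}\label{eq:read}
U_i[f,B](s,z)=f(y)\,\gamma_i(s)+B\,\E[P_i]+O(BN^{-2t-3}),
\end{equation}
where $\gamma_i(s)=\E[G_i\,\one\{T\text{ has no defect}\}]$. With probability $1-O(1/N)$, we have $D=1$ and no entry is a defect. Therefore
\begin{equation}\label{eq:gamma}
\gamma_0(s)=1+O(1/N),\qquad\gamma_i(s)=s_i+O(1/N)\quad(i\ne0).
\end{equation}

We read $y'$ as $t$ slots. Each slot names a site with $\log_2N+1$ bits, the first of which gives its kind, and a value in $\{-1,0,1\}$ with two bits. If the $t$ sites are distinct and no anchor receives $-1$, let $\ell(y)$ be the pattern with these values at these sites and zeros elsewhere. Otherwise let $\ell(y)=0$. Then $\ell$ maps onto $\Omega$. Call a function on $\Omega$ {\em symmetric} if it is invariant under permutations of the pairs and of the anchors. We have
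\begin{equation}\label{eq:norm}
\|\ell_i\|\le C_0=O(1),\qquad
\|f\circ\ell\|\le\begin{cases}O(\max|f|)&\text{if $f$ is symmetric,}\\ (8N)^t\max|f|&\text{for every $f:\Omega\to\R$.}\end{cases}
\end{equation}
The last bound counts the characters of $y'$. For the other two, note that $\|\cdot\|$ is submultiplicative and equals $1$ on indicators of affine subspaces. So a bounded function of $O(1)$ such indicators has norm $O(1)$. A symmetric function of $\ell(y)$ is determined by the kind bits, the value bits, and which slots name the same site. The coordinate $\ell_i(y)$ is determined by these and by which slots name $i$. All these conditions are affine.

\paragraph{Prescribing the Ground States.}
Let $\eta=N^{-t}$ and $\Theta=[-\eta,\eta]^{\Omega\setminus\{0\}}$, with the convention $\theta_0=0$. We now show that the maximum of the potential can be tuned separately for each pattern in $\Omega$.

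\begin{lemma}\label{lem:ground}
There are mask-invariant $\varphi$-potentials $F_\theta$, with coefficients continuous in $\theta\in\Theta$, such that $\max F_\theta-\min F_\theta\ge1/(2k)$ and
\[
\big|\max_zF_\theta(s,z)-\theta_s\big|\le\eta/8\qquad\text{for all }s\in\Omega.
\]
\end{lemma}
\begin{proof}
Sums over $i$ run over the sites. Put $A=N/(2k)$ and
\[
b(s)=A\gamma_0(s)+N\,\E[P_0]+C_0\sum_i\E[P_i]+h_0(s).
\]
We claim that a symmetric affine function $h_0$ can be chosen so that
\begin{equation}\label{eq:base}
b(0)=0,\qquad b(s)=-|s|/2+O(1/N)\quad\text{on }\Omega.
\end{equation}
Split the sum over $i$ by kind, and regard $i$ as one more random entry. Then each term of $b-h_0$ has the form $N\,\E[DR]$, where $R$ is a fixed function of the $s$-values of the entries. The event that two entries are defects, or that one is a defect and $D=0$, has probability $O(N^{-2})$. So, up to $O(1/N)$, the term at $s$ minus the term at $0$ is a sum over the defects $i$ and the positions of the same kind as $i$. The summand is the change in $R$ when that one argument moves from $0$ to $s_i$. For a price, $R$ is multilinear, so this change is a multiple of $s_i$. For $A\gamma_0$ we have
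\[
R=\frac1{2k}\prod_{l\in T}(1-s_l^2)\prod_{(j,p)}(1+s_j-2s_p).
\]
The $k$ positions of $T$ together contribute $-s_i^2/2$ for each defective pair $i$, and the other positions contribute multiples of $s_i$. Choose $h_0$ to cancel the constant and the linear terms and to add $-s_p/2$ for each anchor. This proves \eqref{eq:base}.

For $\sigma\in\Omega$ let
\[
\Lambda_\theta(\sigma)=\frac{\theta_\sigma-b(\sigma)-\sum_i\sigma_i\gamma_i(\sigma)}{\gamma_0(\sigma)}=-\frac{|\sigma|}2+O(1/N),
\]
where we used \eqref{eq:gamma} and \eqref{eq:base}. This is a bounded symmetric function plus a function of size $O(N^{-t})$. By \eqref{eq:norm}, $\|\Lambda_\theta\circ\ell\|=O(1)$. We may therefore define
\[
F_\theta=U_0[A+\Lambda_\theta\circ\ell,\;N]+\sum_iU_i[\ell_i,\;C_0]+h_0(s).
\]
This is a mask-invariant $\varphi$-potential with continuous coefficients. The constant $A$ favors codewords, the sum over $i$ rewards a correct list, and $\Lambda_\theta$ is the energy of the list.

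\smallskip\noindent{\em Codewords.} Fix $s\in\Omega$. If $z$ encodes $y$ and $\sigma=\ell(y)$, then \eqref{eq:read} gives
\[
F_\theta(s,z)=b(s)+\gamma_0(s)\Lambda_\theta(\sigma)+\sum_i\sigma_i\gamma_i(s)+O(N^{-2t-2}).
\]
For $\sigma=s$ this equals $\theta_s+O(N^{-2t-2})$. For $\sigma\ne s$ it equals $-\frac12\|s-\sigma\|_2^2+O(1/N)\le-1/4$. As $\ell$ is onto, the maximum over all $z$ that encode a message is within $\eta/8$ of $\theta_s$.

\smallskip\noindent{\em Other words.} Suppose that $z$ encodes no message. Let $c$ be a codeword nearest to $z$ on the non-defective pairs, and let $\Delta\ne\emptyset$ be the set of those pairs where they differ. Let $z_\circ$ be $c$ with zeros at the defects. We show that
\begin{equation}\label{eq:gap}
F_\theta(s,z_\circ)-F_\theta(s,z)\ge|\Delta|\,\big(1/k-o(1)\big).
\end{equation}
This completes the proof, including the bound on $\max F_\theta-\min F_\theta$, since such a $z$ exists for $s=0$ because $2^M<2^N$.

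The prices do not depend on $z$, and $z^T=z_\circ^T$ unless $T$ meets $\Delta$. For $e\in\Delta$, Lemma \ref{lem:equi} gives $\E[\omega_v\one\{e\in T\}|G_i|]=O(1/N)$. If $i$ is a non-defective site, the bound improves to $O(N^{-2})$, because $G_i=0$ unless the partner is a defect. There are at most $t$ defects, so the terms coming from $\Lambda_\theta\circ\ell$ and from all the $\ell_i$ change by $O(|\Delta|/N)$ in total.

It remains to bound $A\,\E[\omega_0(z_\circ^T-z^T)G_0]$. Let $\tilde z\in\{\pm1\}^N$ agree with $c$ at the defects and with $z$ elsewhere, and put
\[
H(u)=\E[\omega_0u^T]=\sum_y\Big(\frac{c(y)\cdot u}N\Big)^k.
\]
The quantities $(z_\circ^T-z^T)G_0$ and $c^T-\tilde z^T$ both vanish if $T$ misses $\Delta$. They are equal if $D=1$ and no entry is a defect. Applying Lemma \ref{lem:equi} to the remaining event, once for each $e\in\Delta$, we get
\[
\E[\omega_0(z_\circ^T-z^T)G_0]=H(c)-H(\tilde z)+O(|\Delta|/N^2).
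\]
By (C1), $H(c)\ge1-2^M\kappa^k$. Let $m_y=c(y)\cdot\tilde z/N$. The largest $m_y$ is $1-2|\Delta|/N$. It is nonnegative, since $\sum_ym_y=0$ because no $a_i$ is zero. Consider the tensor powers of order $(k-1)/2$ of the unit vectors $c(y)/\sqrt N$. By (C1), their Gram matrix has operator norm at most $1+2^M\kappa^{(k-1)/2}$. This norm bounds $\sum_ym_y^{k-1}$, which is the sum of their squared inner products with the same tensor power of $\tilde z/\sqrt N$. Since $k$ is odd, \eqref{eq:small} yields
\[
H(\tilde z)\le\Big(1-\frac{2|\Delta|}N\Big)\sum_ym_y^{k-1}\le1-\frac{2|\Delta|}N+o(1/N).
\]
Multiplying by $A=N/(2k)$ gives \eqref{eq:gap}.
\end{proof}

\paragraph{Exact Independence.}
We now fix $N$, pass to a low temperature, and make the defects rare.

\begin{proof}[Proof of Lemma \ref{lem:main}]
Let $\beta=8(N+1)/\eta$. We first find mask-invariant potentials $\widetilde F_\theta$ of the class $\cC$, continuous in $\theta$, with $|\widetilde F_\theta-\beta F_\theta|\le1$. For a class given by $\Gamma$, take $\beta F_\theta$ itself. For a class given by $\cW$, write $\beta F_\theta$ as an affine function plus $\sum_Iq_I(\theta)e^{2w\cdot x_I}$, where $I$ runs over tuples of distinct variables and the $q_I\ge0$ are continuous. Masks permute the variables, so after averaging over masks we may assume that this representation is mask-invariant. Replace each term by $Q\log(1+q_Ie^{2w\cdot x_I}/Q)$ for a large integer $Q$. The error tends to zero uniformly in $\theta$ as $Q\to\infty$. Since
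\begin{equation}\label{eq:softplus}
\log(1+e^{2g}e^{2w\cdot x})=\rho(w\cdot x+g)+w\cdot x+g,
\end{equation}
each nonzero term is now produced by external fields and $Q$ latent nodes with weights $w$.

Let $\pi_\delta$ be the following product law on the sites. A pair has $s_i=1$ and $s_i=-1$ with probability $\delta$ each, and otherwise has a uniform $z_i$. An anchor is a defect with probability $\delta$. Let $\mu_\theta\propto\pi_\delta\,e^{\widetilde F_\theta}$. For $\sigma\in\Omega\setminus\{0\}$, put
\[
p_\sigma(\theta)=\mu_\theta\big(s_i=\sigma_i\text{ for all $i$ with }\sigma_i\ne0\big),\qquad
\Phi_\sigma(\theta)=\frac1\beta\log\frac{p_\sigma(\theta)}{\delta^{|\sigma|}}.
\]
Let $Z_\theta(s)$ be the average of $e^{\widetilde F_\theta(s,z)}$ over $z$. Every pattern other than $\sigma$ that is counted in $p_\sigma$ has more than $|\sigma|$ defects. Hence $p_\sigma(\theta)/\delta^{|\sigma|}\to Z_\theta(\sigma)/Z_\theta(0)$ as $\delta\to0$, uniformly on the compact set $\Theta$. There are at most $2^N$ values of $z$, so Lemma \ref{lem:ground} gives
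\[
\Big|\frac1\beta\log Z_\theta(\sigma)-\theta_\sigma\Big|\le\frac\eta8+\frac{N+1}\beta=\frac\eta4\qquad(\sigma\in\Omega).
\]
Thus $\|\Phi(\theta)-\theta\|_\infty\le\eta$ on $\Theta$ for every sufficiently small $\delta$. By Brouwer's theorem there is then a $\theta$ with $\Phi(\theta)=0$.

For this $\theta$ we have $p_\sigma=\delta^{|\sigma|}$ for all $\sigma$. By inclusion--exclusion, the $s$-values of any $t$ sites have the same law under $\mu_\theta$ as under $\pi_\delta$. Given $s$, mask invariance makes the $z$-values of any $t$ non-defective pairs independent and uniform. So $\mu_\theta$ and $\pi_\delta$ agree on every set of $t$ sites. They are not equal, because $\beta/(2k)>2$ and so $\widetilde F_\theta$ is not constant.

It remains to realize $\pi_\delta$, and only here do we use that $\cC$ is not ferromagnetic. The class has a potential $\psi(x,x',u)$ with $\partial_x\partial_{x'}\psi<0$ at some value $u^*$ of the remaining variables $u$. Consider the potential $Q_1\psi+Q_2\,u^*\cdot u$ with $Q_1$ a positive integer. Taking first $Q_1$ and then $Q_2$ large makes the coefficient of $xx'$ in the logarithm of the marginal of $(x,x')$ as negative as we like. Fields on $x$ and $x'$ remove its linear terms. This gives, for arbitrarily small $\delta$, a model in $\cC$ in which $(x,x')$ has the law of a pair under $\pi_\delta$.

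Fix such a $\delta$ and the corresponding $\theta$. Make each pair into a block by attaching its own copy of this model. Make each anchor a block, with the field prescribed by $\pi_\delta$. Then add $\widetilde F_\theta$. The result belongs to $\cC$, and its sites have law $\mu_\theta$. Given the sites, the extra variables of different blocks are independent and keep their original conditional laws. Hence any $t$ blocks are independent with their original laws, which belong to $\cC$. The blocks are not all independent, as $\mu_\theta\ne\pi_\delta$.
\end{proof}

\paragraph{Remark.}
Very little inconsistency is used. If $\cW$ contains a positive vector of length $8t+8$ and the vectors $(B,-B)$ for $B>0$, one latent node realizes each pair. The resulting RBM is locally consistent except at latent nodes of degree two with disjoint neighborhoods.

\section{Algorithm}
The upper bounds come from the greedy method of \cite{bresler,hkm,goel}. We include a proof because we need it for all ferromagnetic classes and in the SQ model. Let $r_*=2$ if the class is ferromagnetic. Otherwise let $r_*$ be its order, which we assume here to be finite. For $u\notin S\cup I$, define
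\[
\nu(u,I|S)=\E\,\big|\cov(X_u,X^I\mid X_S)\big|.
\]

\begin{algorithm}[h]
\caption{\textsc{LearnBlanket}}\label{alg}
\textbf{Input} Node $u$, threshold $\tau$, estimates $\widehat\nu$\qquad \textbf{Output} The set $\cN(u)$
\begin{algorithmic}[1]
\STATE $S:=\emptyset$
\WHILE{some $I\not\ni u$ with $|I|<r_*$ has $\widehat\nu(u,I|S)\ge\tau$}
\STATE $S:=S\cup I$
\ENDWHILE
\STATE Return $\{v\in S:\widehat\nu(u,\{v\}|S\setminus\{v\})\ge\tau\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a suitable $\tau=\tau(d,\alpha,\lambda)>0$, running Algorithm \ref{alg} at every node recovers the Markov graph of any $(d,\alpha,\lambda)$-bounded model in $\cC$ with $O(n^{r_*})$ statistical queries of constant tolerance. With $O(\log(n/\zeta))$ samples, it succeeds with probability $1-\zeta$ in time $O(n^{r_*}\log(n/\zeta))$. The constants depend only on $d,\alpha,\lambda,r_*$.
\end{theorem}
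\begin{proof}
Let $f=\partial_uF$. It depends only on $X_{\cN(u)}$, and the mean of $X_u$ given all other variables is $\tanh f$. Each variable takes each value with probability at least $p=1/(1+e^{2\lambda})$ given any set of other variables. Set
\[
2\tau=p^{d+1}\sech^2(\lambda)\min\{\alpha,\;\alpha^2/(2^d\lambda)\}.
\]

\paragraph{Testing One Edge.}
Let $v\ne u$, and let $R$ contain $\cN(u)\setminus\{v\}$ but neither $u$ nor $v$. Then
\[
\cov(X_u,X_v|X_R)=(\partial_v\tanh f)\var(X_v|X_R),\qquad\var(f|X_R)=(\partial_vf)^2\var(X_v|X_R),
\]
where $\tanh f$ is viewed as a function on the cube. If $v\notin\cN(u)$, this gives $\nu(u,\{v\}|R)=0$. If $v\in\cN(u)$, then $|\partial_vf|\ge\alpha$ with probability at least $p^d$. As $\var(X_v|X_R)\ge p$,
\begin{equation}\label{eq:edge}
\nu(u,\{v\}|R)\ge2\tau,\qquad\E\,\var(f|X_R)\ge p^{d+1}\alpha^2.
\end{equation}

\paragraph{Progress.}
Suppose that $S$ misses some $v\in\cN(u)$, and let $R=[n]\setminus\{u,v\}$. We claim that $\nu(u,I|S)\ge2\tau$ for some $I$ with $|I|<r_*$. In the ferromagnetic case, FKG shows that $\cov(X_u,X_v|X_R)\ge0$ and that $\E[X_u|X_R]$ and $\E[X_v|X_R]$ are increasing. By FKG again, these two functions have nonnegative covariance given $X_S$. The law of total covariance gives $\nu(u,\{v\}|S)\ge\nu(u,\{v\}|R)\ge2\tau$. In the other case,
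\[
\E\,\cov(X_u,f|X_S)=\E\,\cov(\tanh f,f|X_S)\ge\sech^2(\lambda)\,\E\,\var(f|X_S)\ge\sech^2(\lambda)\,p^{d+1}\alpha^2.
\]
The polynomial $f$ has at most $2^d$ monomials, each of degree less than $r_*$ and with coefficient at most $\lambda$ in absolute value. One of them gives the required $I$.

\paragraph{Termination and Recovery.}
Assume that all estimates used are accurate to $\tau/2$. By Cauchy--Schwarz, adding $I$ to $S$ increases $\E[\E[X_u|X_S]^2]\in[0,1]$ by at least $\nu(u,I|S)^2\ge\tau^2/4$. So the loop ends within $4/\tau^2$ rounds. By the claim it ends with $S\supseteq\cN(u)$, and by the edge test the output is $\cN(u)$.

Each $\nu$ used is a Lipschitz function of a marginal on $O(1)$ variables, whose entries are bounded below by a constant. It can therefore be estimated with $O(1)$ queries of constant tolerance. By Hoeffding's inequality, $O(\log(n/\zeta))$ samples estimate all such marginals simultaneously.
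\end{proof}

\section{Hardness of Learning Non-Ferromagnetic Classes}
We turn a hiding model into a lower bound by a standard second moment argument, as in \cite{fgrvx,bgs}.

\begin{lemma}\label{lem:sq}
If $\cC$ contains a $t$-hiding model, there are $d,\alpha,\lambda$ such that every SQ algorithm that recovers the Markov graph of $(d,\alpha,\lambda)$-bounded models in $\cC$ with probability $2/3$ has cost $\Omega(n^{t+1})$.
\end{lemma}
\begin{proof}
Let $\mu$ be the hiding model, with block marginals $\pi_1,\dots,\pi_K$ and $\pi=\bigotimes_j\pi_j$. The null model consists of $L=\Theta(n)$ independent copies of each $\pi_j$, padded to $n$ variables with uniform bits. For $\iota\in[L]^K$, the planted model is the same, except that the blocks $(j,\iota_j)$, $j\in[K]$, have joint law $\mu$. All these models lie in $\cC$. They are products of models from a fixed finite list, so they are $(d,\alpha,\lambda)$-bounded with constants independent of $n$. Each planted model has an edge between two blocks, and the null model has none.

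We use the orthogonal (Efron--Stein) decomposition over independent blocks \cite[Section 8.3]{odonnell}. Since $\mu$ and $\pi$ agree on any $t$ blocks, $\mu/\pi=1+\sum_{|U|>t}R_U$. Put $C=\sum_{|U|>t}\|R_U\|_2^2$. Decompose a query as $\psi=\sum_A\psi_A$ under the null model, and let $\iota(U)=\{(j,\iota_j):j\in U\}$. Then
\[
(\E_\iota\psi-\E_{\rm null}\psi)^2=\Big(\sum_{|U|>t}\langle\psi_{\iota(U)},R_U\rangle\Big)^2\le C\sum_{|U|>t}\|\psi_{\iota(U)}\|_2^2.
\]
For uniform $\iota$, a given $A$ is of the form $\iota(U)$ with probability at most $L^{-|A|}$. Since $\sum_A\|\psi_A\|_2^2\le1$, the right side has mean at most $CL^{-t-1}$.

Run the algorithm with the exact null answers. By Markov's inequality, all $q$ answers are also valid for the planted model, except with probability $qCL^{-t-1}/\varepsilon^2$. On these answers the algorithm reports no edge between blocks with probability at least $2/3$. To succeed on every planted model it therefore needs $qCL^{-t-1}/\varepsilon^2\ge1/3$.
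\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\cC$ be a class of order $r$, where $2\le r\le\infty$. If $\cC$ is ferromagnetic, then $\mathsf e(\cC)=2$. Otherwise
\[
\max\{2,\lfloor r/8\rfloor\}\le\mathsf e(\cC)\le r.
\]
In particular, $\mathsf e(\cC)$ is finite if and only if $\cC$ is ferromagnetic or has finite order.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:alg}. Any non-product model in $\cC$ is $1$-hiding, with single variables as blocks, so Lemma \ref{lem:sq} gives $\mathsf e(\cC)\ge2$. If $\cC$ is not ferromagnetic, Lemmas \ref{lem:main} and \ref{lem:sq} give $\mathsf e(\cC)\ge t+1$ for every $t\ge1$ with $8(t+1)\le r$.
\end{proof}

For RBMs the lower bound also applies to recovering two-hop neighborhoods, the objective in \cite{bkm,goel}, because only the planted models have a latent node joining two blocks.

When a class of RBMs is flexible enough to contain a noisy parity between blocks, we obtain the exact exponent and a reduction that applies to all algorithms.

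\begin{theorem}\label{thm:parity}
Suppose that $\cW$ contains the following vectors, which need not be different:
\begin{enumerate}
\item[(i)] a vector with entries of both signs;
\item[(ii)] a vector whose entries split into two groups whose sums have positive product;
\item[(iii)] a vector $w$ of length $r\ge2$ such that $x_1\cdots x_r$ is a function of $w\cdot x$ on $\{\pm1\}^r$.
\end{enumerate}
Then for each $c\in(0,1)$ the class contains a model $\pi$ with unbiased first variable, together with the model
\begin{equation}\label{eq:parity}
\big(1+c\,x^{(1)}_1\cdots x^{(r)}_1\big)\prod_{j=1}^r\pi(x^{(j)}).
\end{equation}
Consequently SQ algorithms need cost $\Omega(n^r)$. Moreover, learning $(r-1)$-sparse parities on $n$ uniform bits with noise rate $(1-c)/2$ reduces to learning the Markov graph of bounded models in the class on $O(n)$ variables.
\end{theorem}

The vector $(1,\dots,1,-\epsilon)$ with $r\ge3$ and $0<\epsilon<1$ satisfies all three conditions by itself. Suppose instead that $\cW$ consists of all vectors with certain sign patterns, one of which is mixed and one of which has length $r\ge3$. Then (ii) holds by making two entries of equal sign dominant, and (iii) holds for generic magnitudes. So {\em every class of RBMs specified by sign patterns has exponent $2$ if it is locally consistent, and exponent equal to its order otherwise}.

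This route cannot prove Theorem \ref{thm:dichotomy} in general. The soft hypergraph hard-core models, given by $\Gamma=\{-\prod_{i\le r}(1+x_i)\}$, are hard by that theorem. The next lemma shows that they contain no model of the form \eqref{eq:parity} with three or more blocks.

\begin{lemma}\label{lem:noparity}
Suppose that $\partial_u\partial_vF\le0$ for all $u\ne v$. If the variables form $K\ge3$ blocks, any $K-1$ of which are independent, then all $K$ blocks are independent.
\end{lemma}

Theorem \ref{thm:parity} and Lemma \ref{lem:noparity} are proved in the appendix.

\section{Conclusions and Open Problems}
With arbitrary external fields, ferromagnetism is the only restriction on the individual interactions that lets statistical query algorithms escape an exponent linear in the order. For RBMs, the locally consistent class cannot be enlarged by even one weight vector. Other tractable families must constrain something else, such as the fields, the total weight at a node, or the way the interactions overlap.

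Several questions remain. Is the exponent of every non-ferromagnetic class equal to its order? We have proved this only under the conditions of Theorem \ref{thm:parity}. Can the general lower bound be extended to all algorithms under a standard assumption? Lemma \ref{lem:noparity} indicates that this needs a new kind of reduction. Finally, what is the classification for variables with more than two values?

\appendix
\section{Omitted Proofs}
\begin{proof}[Proof of Theorem \ref{thm:parity}]
Take $r$ blocks of equal size, at least the length of each of the three vectors. We work with functions of their variables modulo affine functions. A {\em generator} is a function $\rho(w\cdot x_I+g)$, where $w$ is one of the three vectors, $I$ is a tuple of distinct variables, and $g\in\R$. Let $V$ be the span of the generators, and $V_0$ the span of those with $I$ inside one block. Expanding \eqref{eq:softplus} in powers of $e^{2g}$ shows that $V$ contains $e^{2lw\cdot x_I}$ for all integers $l\ge1$. By the Vandermonde determinant it contains every function of $w\cdot x_I$. So by (iii) it contains $\chi=x_1^{(1)}\cdots x_1^{(r)}$.

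\smallskip\noindent{\em Nonnegative combinations of generators fill $V/V_0$.} If not, some linear functional $L$ vanishes on $V_0$, is nonnegative on all generators, and is positive on one. Extend it to all functions modulo affine ones, and average it over permutations within blocks and of blocks. This preserves the three properties. Now $L(x_ux_v)$ takes one value $L_0$ for $u\neq v$ in the same block and one value $L_1$ for $u,v$ in different blocks.

The derivative in $a$ of $\int_{-G}^G\rho(a+g)\,dg$ is $\rho(a+G)-\rho(a-G)$, which tends to $2a$ locally uniformly as $G\to\infty$. Hence
\begin{equation}\label{eq:integral}
L\big((w\cdot x_I)^2\big)=\int_{\R}L\big(\rho(w\cdot x_I+g)\big)\,dg\ge0.
\end{equation}
The left side is $L_0\sum_{u\ne v}w_uw_v+(L_1-L_0)\sum'w_uw_v$, where $\sum'$ runs over the entries placed in different blocks. The first term is zero, as we see by placing $I$ inside one block. By (i) and (ii), suitable placements in two blocks give $\sum'w_uw_v$ either sign. So $L_1=L_0$, and \eqref{eq:integral} always vanishes. Its integrand is continuous and nonnegative, so $L$ vanishes on every generator, a contradiction.

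\smallskip\noindent{\em Sums of generators fill $V/V_0$.} Write each vector of a basis, and its negative, as a nonnegative combination of generators. This expresses every element of $V/V_0$ through a fixed finite set of generators, with continuous coefficients $a\ge0$. Replace each term $a\rho(w\cdot x_I+g)$ by
\[
\lfloor a\rfloor\,\rho(w\cdot x_I+g)+\rho\big(w\cdot x_I+g+\log(a-\lfloor a\rfloor)\big),
\]
omitting the last term when $a$ is an integer. By \eqref{eq:softplus}, modulo affine functions this is continuous in $a$ and differs from the original term by a bounded amount. We obtain a continuous self-map of $V/V_0$ at bounded distance from the identity, so it is onto. The same argument shows that every element of the span of the generators inside one block is a difference of two sums of such generators.

\smallskip\noindent{\em The model.} It follows that the class has a potential
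\[
\operatorname{artanh}(c)\,\chi+\sum_{j=1}^r(f_j^+-f_j^-)(x^{(j)}),
\]
where the $f_j^\pm$ are potentials of the class on one block. Add $f_j^-+\sum_{l\ne j}f_l^+$ on block $j$, so that every block carries the same potential $f=\sum_lf_l^+$. Add a field to $f$ that makes the first variable unbiased under $\pi\propto e^f$. The resulting model is \eqref{eq:parity}. It is $(r-1)$-hiding, so Lemma \ref{lem:sq} applies.

For the reduction, a labeled example of a noisy parity is a vector of $n+1$ bits with density $1+c\,x^S$ relative to the uniform law, where $S$ consists of the label and the $r-1$ relevant bits. Extend each bit independently to a block, by sampling from the fixed distribution $\pi$ conditioned on its first variable. This produces \eqref{eq:parity} on the blocks of $S$ and independent copies of $\pi$ elsewhere. That model belongs to the class and is bounded uniformly in $n$. The edges between its blocks reveal $S$.
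\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noparity}]
Let $A$ and $B$ be two blocks, let $Z$ collect the others, and write $P(a,b|z)$ for the conditional law of $(A,B)$. Let $\one$ be the all-plus value of a block. The hypothesis says that $F$ is submodular, so for all $a,b,z$,
\[
P(\one,\one|z)\,P(a,b|z)\le P(\one,b|z)\,P(a,\one|z).
\]
Sum over $a$ and $b$. Since any two of $A,B,Z$ are independent,
\[
P(\one,\one|z)\le\Pr[A=\one]\Pr[B=\one]=\Pr[A=\one,B=\one].
\]
The two sides have the same average over $z$, so all these inequalities are equalities. Thus $P(a,b|z)$ factorizes for each $z$, and $A,B,Z$ are independent. The blocks within $Z$ are independent by hypothesis.
\end{proof}
\end{document}
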